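\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\dv}{div}
\newtheorem{teor}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Uniform comparison and rigidity of fundamental frequencies under translations of the Wulff shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule\vspace{0.2cm}
\noindent{\bf Abstract}

We prove that adding a linear function to an asymmetric seminorm changes the fundamental frequency of its $p$-Laplace operator by a factor of at most $11^p$, in every open set and every dimension, even if the seminorm degenerates. It follows that an anisotropy and its even part have the same frequencies up to a factor $(Cn)^p$, and the order $n$ is optimal. On the other hand, for $n\ge2$ the frequencies of all bounded domains determine an asymmetric norm up to reflection.
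\vspace{0.4cm}\hrule

\section{Overview and main statements}\label{sec1}

Spectral optimization over a family of elliptic operators asks how the fundamental frequency of a domain responds to a change of operator. For anisotropic $p$-Laplace operators, sharp answers were given by Horta and Montenegro \cite{HM1,HM2} for quadratic forms and seminorms (see also \cite{BH}), and by Haddad, Horta and Montenegro \cite{HHM} for asymmetric seminorms in the line and in the plane. This paper is about how much of the asymmetry the frequency detects.

Let $1<p<\infty$. Following \cite{HHM}, let $\HH$ be the class of non-negative, convex, positively $1$-homogeneous functions on $\R^n$, and let $\HH_P$ be the subclass of asymmetric norms, which vanish only at the origin. Each $H\in\HH$ is the support function of a compact convex set $K_H\ni0$, its Wulff shape. Adding a linear function to $H$ translates $K_H$. The reflection and the even part of $H$ are
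\[
\check H(\xi):=H(-\xi),\qquad \overline H:=\tfrac12(H+\check H).
\]
For a non-empty open set $\Omega\subset\R^n$, define
\[
\EE_p^H(u):=\int H^p(\nabla u)\,dx,\qquad
\lambda_p^H(\Omega):=\inf\left\{\EE_p^H(u):\ u\in W_0^{1,p}(\Omega),\ \|u\|_p=1\right\},
\]
where $W_0^{1,p}(\Omega)$ is the closure of $C_c^\infty(\Omega)$ in $W^{1,p}(\R^n)$. We call $\lambda_p^H(\Omega)$ the fundamental frequency whether or not it is attained, and write $\lambda_{1,p}(\Omega)$ when $H$ is the Euclidean norm. Changing the sign of $u$ shows that $\lambda_p^{\check H}=\lambda_p^H$.

Our starting point is the identity \cite[Theorem 1.1]{HHM}
\begin{equation}\label{oneD}
\lambda_p^H(I)=\Big(\frac{a+b}{2}\Big)^p\lambda_{1,p}(I)\qquad\text{for } H(\xi)=a\xi^++b\xi^-,
\end{equation}
valid on bounded intervals $I$. It can be read in two ways: the frequency does not change when a linear function is added to $H$, and it depends only on $\overline H$. These statements differ when $n\ge2$, and they suggest three questions:
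\begin{enumerate}[label=(\Roman*)]
\item\label{Q1} By how much can $\lambda_p^H(\Omega)$ change when a linear function is added to $H$?
\item\label{Q2} How far can $\lambda_p^H(\Omega)$ be from $\lambda_p^{\overline H}(\Omega)$?
\item\label{Q3} Apart from $H$ and $\check H$, can two anisotropies have the same frequency on every domain?
\end{enumerate}
For $p=1$, question \ref{Q1} would be trivial, because a linear function of $\nabla u$ has integral zero. For $p>1$ the two energies are in general not even comparable, as $H(\xi)=|\xi|+\xi_1$ and $|\xi|$ show.

Asymmetry is usually handled through the reversibility constant $\varrho(H):=\inf\{c:\check H\le cH\}$ of Rademacher \cite{R}. The only general comparison we know of is the resulting pointwise one,
\begin{equation}\label{rev}
\lambda_p^H(\Omega)\ge\Big(\frac{2}{1+\varrho(H)}\Big)^p\lambda_p^{\overline H}(\Omega),
\end{equation}
which becomes void as the origin approaches $\partial K_H$. The same constant enters spectral gap estimates on Finsler manifolds \cite{YH}. There it cannot be removed \cite{K}, and Hardy inequalities may fail when it is infinite \cite{HKZ}. In Finsler terms, \ref{Q1} concerns Zermelo navigation with a constant wind \cite{BRS}, including the critical wind that produces Kropina metrics \cite{YS}.

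Our first result answers \ref{Q1} with a constant independent of the anisotropy, the domain and the dimension.

\begin{teor}\label{T1}
Let $p>1$, $n\ge1$ and let $G,H\in\HH$ be such that $H-G$ is linear. For every open set $\Omega\subset\R^n$,
\[
11^{-p}\,\lambda_p^H(\Omega)\le\lambda_p^G(\Omega)\le 11^p\,\lambda_p^H(\Omega).
\]
\end{teor}

If $K_H$ contains the ball of radius $r$ centred at $z$, then $H(\xi)-z\cdot\xi\ge r|\xi|$. Hence:

\begin{cor}\label{C1}
Let $r(H)$ be the inradius of $K_H$ and $\|H\|=\max_{|\xi|=1}H(\xi)$. For every $H\in\HH$ and every open set $\Omega$,
\[
\Big(\frac{r(H)}{11}\Big)^p\lambda_{1,p}(\Omega)\le\lambda_p^H(\Omega)\le\|H\|^p\lambda_{1,p}(\Omega).
\]
\end{cor}

We have $r(H)>0$ exactly when $\ker(H)=\{H=0\}$ contains no line. Of the four types of planar degenerate anisotropies listed in \cite{HHM}, the frequency is computed there when the kernel is a line or a half-plane. In the two remaining cases, a half-line or a sector, Corollary \ref{C1} shows that it is comparable to the Euclidean frequency on all domains.

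For \ref{Q2}, let $\alpha(H)$ be the Minkowski asymmetry of $K_H$, that is, the least $\alpha\ge1$ such that $-(K_H-z)\subset\alpha(K_H-z)$ for some $z\in K_H$. Unlike $\varrho(H)$, it never exceeds $n$, as one sees by taking for $z$ the centroid \cite{S}.

\begin{teor}\label{T2}
Let $p>1$ and $n\ge1$.
\begin{itemize}
\item[(i)] For every $H\in\HH$ and every open set $\Omega\subset\R^n$,
\[
\Big(\frac{2}{11(1+\alpha(H))}\Big)^p\lambda_p^{\overline H}(\Omega)\le\lambda_p^H(\Omega)\le2^p\lambda_p^{\overline H}(\Omega).
\]
In particular, $\lambda_p^H(\Omega)\ge(11n)^{-p}\lambda_p^{\overline H}(\Omega)$.
\item[(ii)] For $H(\xi)=\max\{0,\xi_1,\dots,\xi_n\}$ there is a bounded domain $\Omega\subset\R^n$ such that
\[
\lambda_p^H(\Omega)\le C_p\,n^{-p}\lambda_p^{\overline H}(\Omega),
\]
where $C_p$ depends only on $p$.
\end{itemize}
\end{teor}

Finally, the exact invariance \eqref{oneD} is lost in higher dimensions for every asymmetric norm. No smoothness or strict convexity is assumed.

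\begin{teor}\label{T3}
Let $p>1$, $n\ge2$ and $G,H\in\HH_P$. The following are equivalent:
\begin{itemize}
\item[(a)] $\lambda_p^G(\Omega)=\lambda_p^H(\Omega)$ for every bounded domain $\Omega\subset\R^n$;
\item[(b)] $G=H$ or $G=\check H$.
\end{itemize}
\end{teor}

Thus $11$ cannot be replaced by $1$ in Theorem \ref{T1} for any $n\ge2$ and $p>1$. We do not determine the best constant. Theorem \ref{T3} does not extend to all of $\HH$, since the frequencies of the planar anisotropy $a\xi_2^++b\xi_2^-$ depend only on $a+b$ \cite[Proposition 5.1]{HHM}.

The proofs are arranged as follows.
\begin{description}
\item[Section \ref{sec2}:] We convert test functions for $H$ into test functions for $G$ by sorting their values along lines, and prove Theorem \ref{T1}.
\item[Section \ref{sec3}:] We prove Theorem \ref{T2}, using domains perforated by simplices for part (ii).
\item[Section \ref{sec4}:] We find the exponential rate at which the frequency of a planar domain with a thin tube converges as the tube grows longer.
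\item[Section \ref{sec5}:] We show that these rates locate the origin in $K_H$, and prove Theorem \ref{T3}.
\end{description}

\section{Uniform comparison for $n\ge1$: linear perturbations}\label{sec2}

In this section we prove Theorem \ref{T1}. Let $X(\Omega)$ be the set of non-negative Lipschitz functions with compact support in $\Omega$, let $X=X(\R^n)$, and put
\[
\mu_p^H(\Omega):=\inf\left\{\EE_p^H(u):\ u\in X(\Omega),\ \|u\|_p=1\right\}.
\]
By density, all non-negative functions in $W_0^{1,p}(\Omega)$ may be used in this infimum. Since $\EE_p^H(u)=\EE_p^H(u^+)+\EE_p^{\check H}(u^-)$, we have
\begin{equation}\label{sign}
\lambda_p^H(\Omega)=\min\{\mu_p^H(\Omega),\,\mu_p^{\check H}(\Omega)\}.
\end{equation}

If $G(\xi)=H(\xi)-z\cdot\xi$, a function of small $H$-energy may drop abruptly in the direction $z$, and these drops are expensive for $G$. We must spread them out without leaving $\Omega$ and without losing control of the other derivatives.

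\subsection{A sorting operator}

Fix $z\in\R^n\setminus\{0\}$ and $\varepsilon>0$, and write $\tau f(x):=f(x+\varepsilon z)$. Given $f\in X$ and an integer $m\ge0$, set $b_0\equiv0$, $b_{m+1}\equiv+\infty$, and define $b_1,\dots,b_m$ by
\begin{equation}\label{rec}
b_i=\min\big\{\max\{\tau b_{i-1},f\},\ \tau b_{i+1}\big\},\qquad 1\le i\le m,
\end{equation}
together with the condition that they vanish where $x\cdot z$ is large. More precisely, if $f=0$ on $\{x\cdot z\ge c\}$, then $b_1=\dots=b_m=0$ solves \eqref{rec} there, and \eqref{rec} determines the $b_i$ on $\{x\cdot z\ge c-k\varepsilon|z|^2\}$ by induction on $k$. We refer to this as \emph{backward induction}. Define
\[
T_mf:=\min\{f,\tau b_1\},
\]
so that $T_0f=f$.

One may picture a carrier that holds $m$ numbers and moves in the direction $-z$. At each stop it takes in two copies of $f(x)$, leaves behind its smallest number and discards its largest. A carrier of finite capacity also appears in the box and ball system of \cite{TM}. The exchange of minima and maxima in (ii) below is the mechanism familiar from polarization \cite{BS}.

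\begin{propo}\label{P1}
For any $f,g\in X$, $H\in\HH$ and $m\ge0$, we have $T_mf\in X$ and:
\begin{itemize}
\item[(i)] $\min_{0\le j\le m}\tau^jf\le T_mf\le f$;
\item[(ii)] $\EE_p^H(T_mf)\le2\,\EE_p^H(f)$;
\item[(iii)] $\|T_mf-T_mg\|_p^p\le2\|f-g\|_p^p$;
\item[(iv)] $T_mf\le\tau T_{m-1}f^\sharp$ if $m\ge1$, where $f^\sharp:=\max\{f,\tau f\}$.
\end{itemize}
\end{propo}

\begin{proof}
The case $m=0$ is trivial, so let $m\ge1$. On a bounded set, each of $b_1,\dots,b_m$ is obtained from translates of $f$ and the constant $0$ by finitely many minima and maxima. Hence these functions are non-negative and have Lipschitz constant at most that of $f$. From
\[
\min\{f,\tau b_{i+1}\}\le b_i\le\max\{f,\tau b_{i-1}\}
\]
we get $b_i\le\max_{0\le j<i}\tau^jf$, so $b_i\in X$, and also $b_1\ge\min_{0\le j<m}\tau^jf$, which gives (i).

The right-hand side of \eqref{rec} is non-decreasing in $\tau b_{i-1}$ and $\tau b_{i+1}$, so $b_1\le\dots\le b_m$ by backward induction. At each point choose $k\in\{0,\dots,m\}$ with $\tau b_k\le f\le\tau b_{k+1}$. Then \eqref{rec} says that
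\[
\big(T_mf,\ b_1,\dots,b_m,\ \max\{f,\tau b_m\}\big)=(\tau b_1,\dots,\tau b_k,\,f,\,f,\,\tau b_{k+1},\dots,\tau b_m).
\]
Thus the left-hand side is the increasing rearrangement of the list $(\tau b_1,\dots,\tau b_m,f,f)$.

A list of given length can be sorted by a fixed finite sequence of exchanges $(\varphi,\psi)\mapsto(\min\{\varphi,\psi\},\max\{\varphi,\psi\})$. At almost every point such an exchange permutes the two gradients, so it preserves the sum of the energies. Therefore
\[
\EE_p^H(T_mf)+\sum_{i=1}^m\EE_p^H(b_i)\le\sum_{i=1}^m\EE_p^H(\tau b_i)+2\,\EE_p^H(f).
\]
The two sums are finite and equal, and (ii) follows.

By convexity of $|\cdot|^p$, sorting two vectors does not increase their $\ell^p$ distance. If $\tilde b_i$ are the functions associated with $g$, this gives
\[
|T_mf-T_mg|^p+\sum_{i=1}^m|b_i-\tilde b_i|^p\le\sum_{i=1}^m|\tau b_i-\tau\tilde b_i|^p+2|f-g|^p.
\]
Integrating and cancelling the sums, we obtain (iii).

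For (iv), let $c_0\equiv0,c_1,\dots,c_m\equiv+\infty$ be the functions associated with $f^\sharp$ and $m-1$. We show by backward induction that
\begin{equation}\label{shift}
b_{i+1}\le c_i,\qquad 1\le i\le m.
\end{equation}
This is clear for $i=m$, and for all $i$ where $x\cdot z$ is large. For $2\le i\le m-1$, the induction step follows from the monotonicity of \eqref{rec} and $f\le f^\sharp$. For $i=1<m$, note that $b_1=\min\{f,\tau b_2\}\le f$, so
\[
b_2=\min\{\max\{\tau b_1,f\},\tau b_3\}\le\min\{f^\sharp,\tau c_2\}=c_1.
\]
This proves \eqref{shift}. Consequently $b_1\le\min\{f^\sharp,\tau c_1\}=T_{m-1}f^\sharp$, and (iv) follows from $T_mf\le\tau b_1$.
\end{proof}

\subsection{Construction of the test function}

\begin{proof}[Proof of Theorem \ref{T1}]
The hypothesis is symmetric in $G$ and $H$, and it also holds for $\check G$ and $\check H$. By \eqref{sign}, it is enough to prove that $\mu_p^G(\Omega)\le11^p\mu_p^H(\Omega)$ when $G(\xi)=H(\xi)-z\cdot\xi$ with $z\ne0$.

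Take $u\in X(\Omega)$ with $\|u\|_p=1$, and set $g=H(\nabla u)$ and $E=\|g\|_p$. Since $G\ge0$, we have $z\cdot\nabla u\le g$. Hence, for almost every $x$ and all $r\le r'$,
\begin{equation}\label{rise}
u(x+r'z)-u(x+rz)\le\int_r^{r'}g(x+sz)\,ds.
\end{equation}
In particular $E>0$. For an integer $N\ge9$, take $\varepsilon=1/(3(N+1)E)$ and define
\[
w:=\frac1N\sum_{m=1}^NT_mu,\qquad v(x):=\frac1\varepsilon\int_0^\varepsilon w(x+sz)\,ds.
\]
As $0\le w\le u$, we have $v\in X(\Omega)$ when $N$ is large enough.

\step{First step:} We bound $\|v\|_p$ from below. Let $L=(N+1)\varepsilon$. By Proposition \ref{P1}(i) and \eqref{rise},
\[
v(x)\ge\min_{0\le r\le L}u(x+rz)\ge u(x+Lz)-\int_0^Lg(x+sz)\,ds.
\]
Minkowski's inequality gives $\|v\|_p\ge1-LE=2/3$.

\step{Second step:} We bound the drops of $w$. By Proposition \ref{P1}(iv) and a telescoping sum,
\begin{align*}
w-\tau w&\le\frac1N\,\tau\sum_{m=1}^N\big(T_{m-1}u^\sharp-T_mu\big)\\
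&=\frac1N\,\tau\sum_{m=1}^N\big(T_{m-1}u^\sharp-T_{m-1}u\big)+\frac1N\,\tau(u-T_Nu).
\end{align*}
From \eqref{rise} we get $\|u^\sharp-u\|_p=\|(\tau u-u)^+\|_p\le\varepsilon E$. Also $0\le u-T_Nu\le u$. Thus Proposition \ref{P1}(iii) yields
\begin{equation}\label{drop}
\|(w-\tau w)^+\|_p\le2^{1/p}\varepsilon E+\frac1N.
\end{equation}

\step{Final step:} The function $v$ is an average of translates of the functions $T_mu$. By convexity and Proposition \ref{P1}(ii), $\|H(\nabla v)\|_p\le2^{1/p}E$. Moreover,
\[
0\le G(\nabla v)=H(\nabla v)-z\cdot\nabla v=H(\nabla v)+\frac{w-\tau w}{\varepsilon}.
\]
Using \eqref{drop} and the first step, we arrive at
\[
\frac{\|G(\nabla v)\|_p}{\|v\|_p}\le\frac32\Big(2^{1+1/p}E+\frac1{N\varepsilon}\Big)\le\frac32\Big(7+\frac3N\Big)E\le11E.
\]
It remains to take the infimum over $u$.
\end{proof}

\section{Uniform comparison for $n\ge1$: the even part}\label{sec3}

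We now prove Theorem \ref{T2}. Its first part follows quickly from Theorem \ref{T1}.

\begin{proof}[Proof of Theorem \ref{T2}(i)]
The upper bound holds because $H\le2\overline H$. Let $z$ be as in the definition of $\alpha(H)$ and put $G(\xi)=H(\xi)-z\cdot\xi$. Then $G\in\HH$ and $\check G\le\alpha(H)G$, so $\overline H=\overline G\le\frac12(1+\alpha(H))G$. Now apply $\lambda_p^G\le11^p\lambda_p^H$.
\end{proof}

In the rest of the section, $H(\xi)=\max\{0,\xi_1,\dots,\xi_n\}$, so that
\[
K:=K_H=\Big\{x:\ x_i\ge0,\ \sum x_i\le1\Big\}\qquad\text{and}\qquad 2\overline H(\xi)\ge|\xi|_\infty.
\]
The symbols $c_p,C_p$ denote positive constants that depend only on $p$. We use the classical principle that the frequency of a sparsely perforated domain is governed by the capacity of a hole \cite{RT,CM}. The main point is the following capacity bound.

\begin{lema}\label{L1}
Let $n\ge2p$. If $\phi$ is Lipschitz, has compact support and equals $1$ on $K$, then
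\[
E:=\big\||\nabla\phi|_\infty\big\|_p\ge c_p\,n^2|K|^{1/p}.
\]
\end{lema}

\begin{proof}
Let $x_1^*<\dots<x_n^*$ be the ordered values of $|x_1|,\dots,|x_n|$, ignoring the null set where two of them agree. Put $x_0^*=0$ and $d_j(x)=x_{j+1}^*-x_j^*$. For $0\le j\le n-1$, let $A_j$ be the set of points with $|x|_1\le1$ whose $n-j$ coordinates of largest modulus are positive, and let $a_j$ be the mean of $\phi$ on $A_j$. Then $|A_j|=2^j|K|$ and $a_0=1$.

Let $R_j$ change the sign of the coordinate of modulus $x_j^*$. Since $A_j$ is the disjoint union of $A_{j-1}$ and $R_jA_{j-1}$,
\[
a_j-a_{j-1}=\frac1{|A_j|}\int_{A_{j-1}}\big(\phi(R_jx)-\phi(x)\big)\,dx.
\]
Bound the integrand by the integral of $|\nabla\phi|_\infty$ over the segment from $x$ to $R_jx$. Suppose that this segment is parallel to the $i$-th axis and contains $y$. Then $y\in A_j$, the number $|y_i|$ is one of $y_1^*,\dots,y_j^*$, and $y_j^*\le x_i\le y_{j+1}^*$. So, given $y$, there are $j$ choices of $i$, and $x_i$ ranges in an interval of length $d_j(y)$. By Fubini's theorem,
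\begin{equation}\label{flip}
|a_j-a_{j-1}|\le\frac{j}{|A_j|}\int_{A_j}d_j\,|\nabla\phi|_\infty\,dy.
\end{equation}

We have $|y|_1=\sum_{k=0}^{n-1}(n-k)d_k(y)$. If $y$ is uniformly distributed in $A_j$, a linear change of variables shows that the vector $((n-k)d_k(y))_{k=0}^{n-1}$ is uniformly distributed in $K$. Hence $(n-j)d_j$ exceeds $t\in[0,1]$ with probability $(1-t)^n\le e^{-nt}$. With $p'=p/(p-1)$, the normalized $L^{p'}(A_j)$ norm of $d_j$ is therefore at most $C_p/(n(n-j))$. H\"older's inequality, \eqref{flip} and $(j+1)(n-j)\ge n$ give
\[
|1-a_{n-1}|\le\frac{C_pE}{n^2|K|^{1/p}}\sum_{j\ge1}j(j+1)2^{-j/p}.
\]

To estimate $a_{n-1}$, integrate $\dv(x/|x|_1^p)=(n-p)/|x|_1^p$ against $|\phi|^p$. This gives Hardy's inequality $\|\phi/|x|_1\|_p\le\frac{p}{n-p}E\le E$, and so
\[
|a_{n-1}|\le|A_{n-1}|^{-1/p}E=2^{-(n-1)/p}|K|^{-1/p}E\le\frac{C_pE}{n^2|K|^{1/p}}.
\]
Adding the last two estimates proves the lemma.
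\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
If $n<2p$, the upper bound in (i) suffices. Let $n\ge2p$. For a large $\ell$ and an integer $M\ge1$, consider the cube $Q=(-\ell/2,\ell/2)^n$ and the bounded domain
\[
\Omega_M:=(2M+1)Q\setminus\bigcup_{k\in\mathbb Z^n}(\ell k+K).
\]

\step{First step:} We bound $\lambda_p^{\overline H}(\Omega_M)$ from below. Let $u$ be Lipschitz on $Q$ and zero on $K$, let $\bar u$ be its mean on $Q$, and let $E$ be the $L^p(Q)$ norm of $|\nabla u|_\infty$. By the Poincar\'e and Sobolev--Poincar\'e inequalities,
\[
\|u-\bar u\|_{L^p(Q)}\le C\ell E,\qquad \|u-\bar u\|_{L^{np/(n-p)}(Q)}\le CE,
\]
with $C$ independent of $\ell$. Take a logarithmic cut-off $0\le\zeta\le1$, supported in $Q$ and equal to $1$ on $K$, with $\|\nabla\zeta\|_n\to0$ as $\ell\to\infty$. The function $\zeta(\bar u-u)$ equals $\bar u$ on $K$, so Lemma \ref{L1} and H\"older's inequality give
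\[
c_pn^2|K|^{1/p}|\bar u|\le(1+C\|\nabla\zeta\|_n)E.
\]
Since $n>p$, for all sufficiently large $\ell$, independently of $u$,
\[
\|u\|_{L^p(Q)}\le\ell^{n/p}|\bar u|+C\ell E\le\frac{2\ell^{n/p}}{c_pn^2|K|^{1/p}}\,E.
\]
Summing the $p$-th powers over the cells $\ell k+Q$ and using $2\overline H\ge|\cdot|_\infty$, we obtain
\begin{equation}\label{low}
\lambda_p^{\overline H}(\Omega_M)\ge(c_p/4)^p\,n^{2p}|K|\ell^{-n}\qquad\text{for every }M.
\end{equation}

\step{Second step:} We bound $\lambda_p^H(\Omega_M)$ from above. Let $\chi(t)=\min\{t^+,1\}$ and
\[
\phi(x):=\chi\Big(n+1-n\sum_ix_i\Big)\prod_i\chi(1+n^2x_i).
\]
Then $\phi=1$ on $K$, and $\phi$ is supported in a translate of $(1+2/n)K$, whose volume is at most $e^2|K|$. Since $\chi$ is non-decreasing, $-\partial_i\phi\le n$ for all $i$. That is, $H(-\nabla\phi)\le n$.

Multiply the periodic function $1-\sum_k\phi(\cdot-\ell k)$ by a cut-off that acts only in the outer layer of cells of $(2M+1)Q$. The product belongs to $W_0^{1,p}(\Omega_M)$, and that layer has $O(M^{n-1})$ cells. Thus, for large $\ell$,
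\[
\limsup_{M\to\infty}\lambda_p^H(\Omega_M)\le\frac{e^2n^p|K|}{\ell^n-e^2|K|}<8\,n^p|K|\ell^{-n}.
\]
Together with \eqref{low}, this proves the assertion for $\Omega=\Omega_M$ with $M$ large.
\end{proof}

\section{Fundamental frequencies for $n=2$: thin tubes}\label{sec4}

This section contains the analytic part of the proof of Theorem \ref{T3}. Fix $F\in\HH_P$ in the plane and an orthonormal basis $\omega,\omega^\perp$. We use the coordinates $t=-x\cdot\omega$ and $s=x\cdot\omega^\perp$. Let $S_F$ be the surface area measure of $K_F$ on the unit circle, and define
\begin{equation}\label{beta}
\beta_F(\omega):=\frac{p}{p-1}\int_{\mathbb S^1}\frac{((\nu\cdot\omega)^+)^2}{F(\nu)}\,dS_F(\nu).
\end{equation}
Let $D$ be a convex domain with $0\in D\subset\{|x|<R\}$. For $\eta>0$ and $R<\ell\le\infty$, set
\[
\Omega_{\eta,\ell}:=D\cup\{0<t<\ell,\ |s|<\eta/2\}.
\]

\begin{propo}\label{P2}
We have:
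\begin{itemize}
\item[(i)] $\mu_p^F(\Omega_{\eta,\infty})\to\mu_p^F(D)$ as $\eta\to0$.
\item[(ii)] Let $0<\beta<\beta_F(\omega)$. For every sufficiently small $\eta$ there are $c,C>0$ such that, for all large $\ell$,
\[
c\,e^{-p\beta_F(\omega)\ell/\eta}\le\mu_p^F(\Omega_{\eta,\ell})-\mu_p^F(\Omega_{\eta,\infty})\le C\,e^{-p\beta\ell/\eta}.
\]
\end{itemize}
\end{propo}

Since $F$ need not be differentiable, we work with the subdifferential of $\Phi:=F^p/p$. Every $A\in\partial\Phi(\xi)$ satisfies
\begin{equation}\label{struct}
A\cdot\xi=F^p(\xi)\ge c|\xi|^p,\qquad |A|\le C|\xi|^{p-1}.
\end{equation}
We call $\psi\ge0$ a \emph{$\kappa$-solution} if $-\dv A=\kappa\psi^{p-1}$ in distributions for some measurable field $A$ with $A\in\partial\Phi(\nabla\psi)$ almost everywhere. The proof of Proposition \ref{P2} uses the following separated solutions as barriers.

\begin{lema}\label{L2}
For each $\kappa\ge0$ there are $W_\kappa>0$ and a Lipschitz function $g_\kappa$ on $[-W_\kappa/2,W_\kappa/2]$, positive in the interior and zero at the endpoints, such that $\psi_\kappa:=e^{-t}g_\kappa(s)$ is a $\kappa$-solution in $\{|s|<W_\kappa/2\}$. Moreover, $W_\kappa\to W_0=\beta_F(\omega)$ as $\kappa\to0$.
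\end{lema}

\begin{proof}
The function $f(\rho):=F(\omega+\rho\omega^\perp)$ is convex and comparable to $1+|\rho|$. So each $\sigma\in\R$ is a subgradient of $f^p/p$ at some point $\rho(\sigma)$. The function $\rho(\cdot)$ is non-decreasing, and $1+|\sigma|$ is comparable to $f^{p-1}(\rho(\sigma))$. By the chain rule for subdifferentials and \eqref{struct}, there is $a(\sigma)\in\partial\Phi(\omega+\rho(\sigma)\omega^\perp)$ with
\[
a\cdot\omega^\perp=\sigma,\qquad a\cdot\omega=f^p(\rho)-\rho\sigma,\qquad |a|\le C(1+|\sigma|).
\]
The integral
\[
W_\kappa:=\int_\R\frac{d\sigma}{(p-1)f^p(\rho(\sigma))+\kappa}
\]
is finite and continuous in $\kappa\ge0$. Inverting a primitive of its integrand, we obtain a decreasing, locally bi-Lipschitz bijection $\sigma:(-W_\kappa/2,W_\kappa/2)\to\R$ with
\[
\sigma'=-(p-1)f^p(\rho(\sigma))-\kappa\qquad\text{a.e.}
\]
Define $g_\kappa(s):=\exp\int_0^s\rho(\sigma(r))\,dr$ and $A:=\psi_\kappa^{p-1}a(\sigma(s))$. Then $\nabla\psi_\kappa=\psi_\kappa(\omega+\rho\omega^\perp)$, so $A\in\partial\Phi(\nabla\psi_\kappa)$ by homogeneity. As $a\cdot\omega$ does not depend on $t$,
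\[
\dv A=\psi_\kappa^{p-1}\big((p-1)f^p(\rho)+\sigma'\big)=-\kappa\psi_\kappa^{p-1}.
\]
Near the endpoints, where $|\sigma|\ge1$, the derivative
\[
\big(\log(g_\kappa^{p-1}|\sigma|)\big)'=-\frac{(p-1)\,a\cdot\omega+\kappa}{\sigma}
\]
is bounded. Hence $g_\kappa^{p-1}|\sigma|$ is bounded. It follows that $g_\kappa$ tends to zero at the endpoints and that $g_\kappa'=\rho g_\kappa$ is bounded.

It remains to compute $W_0$. Since $f'/f\to0$ at $\pm\infty$, two integrations by parts of Stieltjes integrals give
\[
(p-1)W_0=\int_\R f^{-p}\,d(f^{p-1}f')=p\int_\R\Big(\frac{f'}{f}\Big)^2d\rho=p\int_\R\frac{df'}{f}.
\]
Put $\rho=\tan\theta$ and $h(\theta)=F(\cos\theta\,\omega+\sin\theta\,\omega^\perp)$. Then $f=h/\cos\theta$ and $f'=h'\cos\theta+h\sin\theta$. Because $S_F=h''+h$ in distributions, $df'/f=\cos^2\theta\,dS_F/h$ on $(-\pi/2,\pi/2)$. Thus $W_0=\beta_F(\omega)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
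Write $m_\ell=\mu_p^F(\Omega_{\eta,\ell})$. Then $m_\ell\le\mu_p^F(D)$, and $m_\ell$ decreases to $m_\infty$. By the Poincar\'e inequality on cross-sections, every $u\in W_0^{1,p}(\Omega_{\eta,\infty})$ satisfies
\begin{equation}\label{thin}
\int_{\{t>R\}}|u|^p\le C\eta^p\,\EE_p^F(u).
\end{equation}
So, as $\eta\to0$, any sequence of normalized almost minimizers has a subsequence converging strongly in $L^p(\R^2)$ and weakly in $W^{1,p}(\R^2)$. The limit vanishes almost everywhere outside the convex set $D$, and hence lies in $W_0^{1,p}(D)$. Lower semicontinuity gives (i). We prove (ii) in three steps.

\step{First step:} We collect bounds on a non-negative normalized minimizer $u=u_\ell$ for $m_\ell$, with $\ell<\infty$. For every $v\in W_0^{1,p}(\Omega_{\eta,\ell})$,
\[
\EE_p^F(v)\ge m_\ell\|v^+\|_p^p\ge\EE_p^F(u)+p\,m_\ell\int u^{p-1}(v-u).
\]
Thus $m_\ell u^{p-1}$ is a subgradient of $v\mapsto\int\Phi(\nabla v)$ at $u$. By the subdifferential calculus for continuous convex integral functionals \cite{ET}, $u$ is an $m_\ell$-solution.

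Moser's $L^\infty$ estimate and Harnack's inequality \cite{T} use only the structure conditions \eqref{struct} and an upper bound for $m_\ell$. They give $u\le M$, and $\sup_{D'}u\le C(D')\inf_{D'}u$ for $D'\Subset D$, with constants independent of $\eta$ and $\ell$. By $u\le M$ and \eqref{thin}, there is a fixed $D'\Subset D$ with $\int_{D'}u^p\ge1/2$ for all small $\eta$. Hence $u\ge c_0$ on a fixed disc centred at the origin, with $c_0>0$ independent of $\ell$ and of small $\eta$.

\step{Second step:} We prove the lower bound. In $\Sigma=\{t>0,\ |s|<\eta/2\}$ consider the $0$-solution $\psi(x)=\delta\psi_0(W_0x/\eta)$, with field $A$. Here $\delta>0$ is chosen so that $\psi\le c_0$ in $\Sigma$. Then $\varphi:=(\psi-u)^+$ belongs to $W_0^{1,p}(\Sigma)$, and we extend it by zero. Since $\int A\cdot\nabla\varphi=0$,
\[
\EE_p^F(u)-\EE_p^F(u+\varphi)=\int_{\{\varphi>0\}}\Big(F^p(\nabla u)-F^p(\nabla\psi)-pA\cdot(\nabla u-\nabla\psi)\Big).
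\]
The integrand is non-negative by convexity. On $\Sigma\cap\{t>\ell\}$, where $u=0$, it equals $(p-1)F^p(\nabla\psi)$. So the integral is at least $ce^{-pW_0\ell/\eta}$. As $\|u+\varphi\|_p\ge1$, we conclude that $m_\infty\le m_\ell-ce^{-pW_0\ell/\eta}$.

\step{Third step:} We prove the upper bound. Choose $\kappa>0$ with $W_\kappa>\beta$, and let $\eta$ be so small that $\Lambda:=\kappa(\beta/\eta)^p>\mu_p^F(D)$. The function $\Psi(x)=C_1\psi_\kappa(\beta x/\eta)$ is a $\Lambda$-solution, with field $A$, in a strip wider than the tube. On the tube it is comparable to $e^{-\beta t/\eta}$. Fix $C_1$ so that $\Psi>M$ on $\{t=R,\ |s|\le\eta/2\}$.

Let $u=u_L$ with $L<\infty$, and let $U$ be the set of points of the tube where $t>R$ and $u>\Psi$. We claim that $|U|=0$. Replacing $u$ by $\Psi$ on $U$ gives an admissible function, so minimality implies
\[
\int_U\big(F^p(\nabla u)-F^p(\nabla\Psi)\big)\le m_L\int_U(u^p-\Psi^p).
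\]
The subgradient inequality for $\Phi$ at $(u/\Psi)\nabla\Psi$ reads
\[
A\cdot\nabla(u^p\Psi^{1-p})\le F^p(\nabla u),
\]
which is Picone's inequality (cf.\ \cite{AH}). Testing the equation for $\Psi$ with $(u^p-\Psi^p)\Psi^{1-p}\mathbf 1_U$, we get
\[
\Lambda\int_U(u^p-\Psi^p)\le\int_U\big(F^p(\nabla u)-F^p(\nabla\Psi)\big).
\]
Since $\Lambda>m_L$, the claim follows. Hence $u_L\le Ce^{-\beta t/\eta}$ for $t>R$, uniformly in $L$.

Now let $\ell>R+2$. Test the equation for $u_L$ with $\zeta^pu_L$, where $\zeta(t)$ rises linearly from $0$ to $1$ on $[\ell-2,\ell-1]$ and is constant elsewhere. By \eqref{struct} and Young's inequality,
\[
\int_{\{t>\ell-1\}}|\nabla u_L|^p\le C\int_{\{t>\ell-2\}}u_L^p\le Ce^{-p\beta\ell/\eta}.
\]
Therefore, cutting $u_L$ off linearly between $t=\ell-1$ and $t=\ell$ changes both $\EE_p^F(u_L)$ and $\|u_L\|_p^p$ by at most $Ce^{-p\beta\ell/\eta}$. For large $\ell$ this gives $m_\ell\le m_L+Ce^{-p\beta\ell/\eta}$, and we let $L\to\infty$.
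\end{proof}

\section{Spectral rigidity for $n\ge2$}\label{sec5}

We finish with the proof of Theorem \ref{T3}. Only the implication from (a) to (b) is needed.

\subsection{The case $n=2$}

We use the anisotropic P\'olya--Szeg\H{o} principle in the following form (\cite{VS} and \cite[Theorems 3.1, 3.2 and Example 3.4]{BCG}). If $F\in\HH_P$ and $0\le u\in W^{1,p}(\R^2)$ has bounded support and Schwarz symmetrization $u^*$, then
\[
\EE_p^F(u)\ge(|K_F|/\pi)^{p/2}\int|\nabla u^*|^p.
\]
Equality holds if the superlevel sets of $u$ are dilates of $-K_F$. Conversely, equality forces almost every non-trivial superlevel set to be a translate of such a dilate, up to a null set. Let $B$ denote the unit disc.

\begin{lema}\label{L3}
For $F\in\HH_P$ and a bounded convex domain $D\subset\R^2$,
\[
\mu_p^F(D)\ge(|K_F|/|D|)^{p/2}\lambda_{1,p}(B),
\]
with equality if and only if the closure of $D$ is a translate of $-rK_F$ for some $r>0$.
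\end{lema}

\begin{proof}
The inequality and the sufficiency of the condition follow directly from the principle above. Suppose that equality holds, and let $u$ be a minimizer. Then $u^*$ is a first eigenfunction of the disc of area $|D|$, so it is positive there. Hence $|\{u>t\}|\to|D|$ as $t\to0$. Thus the closure of $D$ contains translates of dilates of $-K_F$ whose areas tend to $|D|$. By compactness and convexity, it is itself such a set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} for $n=2$]
Assume that (a) holds and (b) fails. We may suppose that $|K_G|\ge|K_H|$. Let $D$ be the interior of $-K_H$, and let $\mathcal A_H\subset\{H,\check H\}$ and $\mathcal A_G\subset\{G,\check G\}$ consist of those anisotropies whose Wulff shape is a translate of $K_H$. These two sets are disjoint because (b) fails.

\step{First step:} We identify the Wulff shape up to translation. By \eqref{sign} and Lemma \ref{L3}, $\lambda_p^G(D)=\lambda_p^H(D)=\lambda_{1,p}(B)$. Applying the lemma to $G$ and $\check G$, we find that $|K_G|=|K_H|$ and $\mathcal A_G\ne\emptyset$.

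Every $F\in\{G,\check G,H,\check H\}$ outside $\mathcal A_G\cup\mathcal A_H$ satisfies $\mu_p^F(D)>\lambda_{1,p}(B)$. Given $\omega$, Proposition \ref{P2}(i) shows that the same strict inequality holds on $\Omega_{\eta,\ell}$ for small $\eta$ and all $\ell$. Such an $F$ cannot realize the minimum in \eqref{sign}. Therefore (a) gives
\begin{equation}\label{mins}
\min_{F\in\mathcal A_H}\mu_p^F(\Omega_{\eta,\ell})=\min_{F\in\mathcal A_G}\mu_p^F(\Omega_{\eta,\ell})
\end{equation}
for small $\eta$ and all finite $\ell>R$.

\step{Second step:} We choose $\omega$ so that $\beta_{F_1}(\omega)\ne\beta_{F_2}(\omega)$ for all $F_1\in\mathcal A_H$ and $F_2\in\mathcal A_G$. For such a pair, $F_1(\xi)-F_2(\xi)=z\cdot\xi$ with $z\ne0$, and both Wulff shapes have surface area measure $S=S_H$. By \eqref{beta}, $\beta_{F_2}-\beta_{F_1}$ is a positive multiple of the restriction to $\mathbb S^1$ of the homogeneous $C^1$ function
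\[
J(y):=\int_{\mathbb S^1}((\nu\cdot y)^+)^2\frac{z\cdot\nu}{F_1(\nu)F_2(\nu)}\,dS(\nu),\qquad y\in\R^2.
\]
Since $S$ gives positive mass to every open half-circle, $J(z)>0$. If $K_H$ has no centre of symmetry, there is only one pair $(F_1,F_2)$, and we take $\omega=z/|z|$.

Otherwise $S$ is even, and its support contains two points $\pm\nu_0$ with $z\cdot\nu_0\ne0$. Then
\[
z\cdot\nabla J(y)=2\int_{\mathbb S^1}(\nu\cdot y)^+\frac{(z\cdot\nu)^2}{F_1(\nu)F_2(\nu)}\,dS(\nu)>0\qquad\text{whenever }y\cdot\nu_0\ne0.
\]
So $J$ is strictly increasing along every line with direction $z$, and its zero set is a cone of measure zero. There are at most four pairs, so almost every $\omega$ works.

\step{Final step:} For each pair, choose a number $\beta$ strictly between $\beta_{F_1}(\omega)$ and $\beta_{F_2}(\omega)$. Fix $\eta$ so small that \eqref{mins} holds and that, for each pair, Proposition \ref{P2}(ii) gives the lower bound for the anisotropy with the smaller rate and the upper bound, with this $\beta$, for the other one.

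By \eqref{mins}, some pair satisfies $\mu_p^{F_1}(\Omega_{\eta,\ell})=\mu_p^{F_2}(\Omega_{\eta,\ell})$ along a sequence $\ell\to\infty$, and hence also for $\ell=\infty$. If $\beta_0<\beta$ is the smaller of its two rates, then along this sequence
\[
c\,e^{-p\beta_0\ell/\eta}\le C\,e^{-p\beta\ell/\eta},
\]
which is impossible.
\end{proof}

\subsection{The case $n\ge3$}

Cylinders reduce the problem to the plane.

\begin{lema}\label{L4}
Let $H\in\HH$, let $V\subset\R^n$ be a two-dimensional subspace and let $\Omega'\subset V$ be a bounded domain. Then $\lambda_p^H(\Omega'\times V^\perp)=\lambda_p^{H|_V}(\Omega')$.
\end{lema}

\begin{proof}
By \eqref{sign}, it is enough to prove the identity for $\mu_p$. The test functions $v(x)\zeta(y/r)$, with $v\in X(\Omega')$, $\zeta\in X(V^\perp)$ and $r\to\infty$, give the inequality $\le$.

Conversely, for $u\in X(\Omega'\times V^\perp)$ let $v(x)=\|u(x,\cdot)\|_{L^p(V^\perp)}$. Then $v\in X(\Omega')$ and $\|v\|_p=\|u\|_p$. For almost every $x$,
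\[
v^{p-1}\nabla v=\int_{V^\perp}u^{p-1}\nabla u\,dy,
\]
where $\nabla u$ is the full gradient, because the $V^\perp$-component of the integral vanishes. The sublinearity of $H$ and H\"older's inequality give $H(\nabla v(x))\le\|H(\nabla u(x,\cdot))\|_{L^p(V^\perp)}$ almost everywhere. This proves the inequality $\ge$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} for $n\ge3$]
Assume that (a) holds and (b) fails. Choose $\xi,\xi'$ with $G(\xi)\ne H(\xi)$ and $G(\xi')\ne\check H(\xi')$, and a two-dimensional subspace $V$ containing both. Every cylinder $\Omega'\times V^\perp$ is an increasing union of bounded domains, so the equality in (a) holds for it as well. By Lemma \ref{L4}, $G|_V$ and $H|_V$ have the same frequency on every bounded domain of $V$. The planar case gives $G|_V=H|_V$ or $G|_V=\check H|_V$, contrary to the choice of $V$.
\end{proof}

\end{document}
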